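# The Spectrum of Quantile-Based Scatter Matrix Estimators in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the spectral behavior of the Gnanadesikan–Kettenring scatter matrices built from the MAD and $Q_n$ scales, for Gaussian scale mixtures with arbitrarily heavy tails. There are three contributions. First, these estimators attain the optimal spectral norm rate $\sqrt{d/n}$ with no logarithmic loss. The existing entrywise theory gives consistency in this norm only for $n\gg d^2\log d$. Secondly, when $d/n$ converges, we find their limiting spectral distribution, which is not of Marchenko–Pastur type, and the limits of both extreme eigenvalues. Thirdly, we obtain the exact thresholds at which they lose positive definiteness and at which a principal component separates from the bulk. For Gaussian data, the critical sample size for positive definiteness lies between $7.2d$ and $9.4d$ for the MAD, and between $2.07d$ and $2.18d$ for $Q_n$. The main tool is a Bahadur representation whose remainder is controlled as an operator.

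**Keyword:** Heavy-tailed distribution; Quantile-based statistics; Scatter matrix; Random matrix; Positive definiteness.

## 1 Introduction

The construction of Gnanadesikan and Kettenring (1972) turns a robust scale into a scatter matrix, one pair of variables at a time. With the median absolute deviation (MAD), or the $Q_n$ scale of Rousseeuw and Croux (1993), it is a standard tool of robust multivariate analysis (Ma and Genton, 2001; Maronna and Zamar, 2002). Lu, Han and Liu (2016) extend both versions to general quantile levels, calling them gMAD and gQNE. They recommend these matrices in place of the sample covariance for heavy-tailed high dimensional data, and prove that every entry is accurate to $\sqrt{\log d/n}$.

Most uses of a scatter matrix depend on its eigenvalues and eigenvectors, about which an entrywise bound says little. It gives a spectral norm error of $d\sqrt{\log d/n}$. It does not say which principal components can be detected, or when the estimate is positive definite. Lu et al. (2016, Figure 2) examine the last question by simulation.

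We answer all three questions. First, the unmodified estimators have the spectral norm rate of the Gaussian sample covariance (Theorem 3.1). Secondly, for $d/n\to\gamma$, we compute their limiting spectrum and its edges, with and without a spike (Theorems 3.2–3.4). The limits are governed by the eigenvalues of the influence function, regarded as an integral kernel. The classical asymptotic efficiency records only the sum of their squares. Thirdly, we deduce sharp thresholds for positive definiteness and for principal component analysis (Section 4). For example, the MAD matrix is already indefinite when $n=7d$.

The obstacle is that a sample quantile is a rough function of the data. Its linear approximation has an error of order $n^{-3/4}$ (Bahadur, 1966; Kiefer, 1967). When $d\asymp n$, the matrix of these errors has Frobenius norm of order $n^{1/4}$. We show that, after explicit quadratic terms are removed, its spectral norm tends to zero.

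### 1.1 Other Related Works

Loh and Tan (2018) give entrywise bounds for pairwise estimators under cellwise contamination. We know of no earlier optimal spectral norm bound or spectral limit for the MAD or $Q_n$ matrix.

More is known for rank correlations. Mitra and Zhang (2014), Wegkamp and Zhao (2016) and Han and Liu (2017) prove spectral norm bounds. Bandeira et al. (2017) and Bao (2019) find the bulk and the edge for Kendall's tau. Benaych-Georges and Espana (2025) obtain affine images of the Marchenko–Pastur law for a family of U-statistics, and Dong et al. (2026) treat consistent rank correlations. Our entries are not U-statistics, and their linear part is an indefinite kernel rather than a product of scores.

Several ingredients of the proofs are borrowed. The Gaussian model that we reach is a signed Wishart matrix, whose edges are classical (Silverstein and Choi, 1995; Fan and Johnstone, 2022). We pass to it by the universality theorem of Brailovskaya and van Handel (2024). Our dyadic deletion argument is inspired by Feldman and Vondrák (2019) and Bousquet et al. (2020). Lemma A.4 is in the spirit of the revealment method of Schramm and Steif (2010). Barber and Kolar (2018) also split independent noise from a Gaussian vector.

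### 1.2 Notation System

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\lambda_{\max},\lambda_{\min}$ for extreme eigenvalues. The standard normal density is $\phi$, and $N$ denotes a standard normal variable. For a kernel $H$ of two independent variables,
$$\|H\|_{\rm op}:=\sup\{\mathbb E\,H(x,y)a(x)b(y):\mathbb Ea^2=\mathbb Eb^2=1\}.$$
Sample and population means are $P_n$ and $P$. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^\epsilon a$ is overwhelming for every $\epsilon>0$. Constants $c,C>0$ may depend on fixed model parameters, but not on $n$ or $d$.

### 1.3 Paper Organization

Section 2 defines the estimators and the operators that govern their spectra. Section 3 states the main results, and Section 4 applies them. Section 5 is a discussion. All proofs are in the appendix.

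## 2 Quantile-Based Scatter Matrices

### 2.1 Model and Estimators

We observe independent copies $\boldsymbol X_1,\dots,\boldsymbol X_n$ of
$$\boldsymbol X=\boldsymbol\mu+\xi\boldsymbol G,\qquad \boldsymbol G\sim N_d(\mathbf 0,\mathbf S),$$
where $\xi>0$ is independent of $\boldsymbol G$ and has a fixed law. Throughout we assume:

**(A1).** $\mathbb E\xi^{-p}<\infty$ for every $p>0$.

The upper tail of $\xi$ is unrestricted. The model includes the Gaussian, the elliptical stable laws, and the multivariate $t$ with any positive degrees of freedom. The density $f$ of $Z:=\xi N$ is positive and has bounded derivatives. Let $Z'$ be an independent copy of $Z$, and let $h$ be the density of $|Z-Z'|$.

Fix $r\in(0,1)$. For $z\in\mathbb R^n$, let $\widehat m$ be the sample median, with the midpoint convention for even $n$. Let $\widehat\sigma(z)$ be the empirical $r$-quantile of $\{|z_i-\widehat m|\}_i$ for gMAD, and of $\{|z_i-z_{i'}|\}_{i<i'}$ for gQNE. Its population value $q$ is the $r$-quantile of $|Z|$ or $|Z-Z'|$, respectively. The MAD is gMAD with $r=1/2$, and $Q_n$ is gQNE with $r=1/4$.

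Let $X^j\in\mathbb R^n$ be the $j$-th data column. The estimator and its normalized version are
$$\widehat{\mathbf R}_{jk}:=\tfrac14\{\widehat\sigma(X^j+X^k)^2-\widehat\sigma(X^j-X^k)^2\},\qquad \mathbf M:=\widehat{\mathbf R}/q^2 .$$
The population version of $\mathbf M$ is $\mathbf S$.

### 2.2 Influence Operators

The influence function of $\widehat\sigma^2/q^2$ is
$$\text{(gMAD)}\quad\chi(z)=\frac{r-1\{|z|\le q\}}{qf(q)},\qquad\text{(gQNE)}\quad\chi(z)=\frac{4\{r-\mathbb P(|z-Z'|\le q)\}}{qh(q)}.$$
For independent standard normal $x,y$, put
$$\psi_\xi(x,y):=\tfrac12\big\{\chi(\xi(x+y)/\sqrt2)-\chi(\xi(x-y)/\sqrt2)\big\}.$$
Let $K_\xi$ be the operator with this kernel on the odd functions in $L^2(\phi)$. Denote its eigenvalues by $\lambda_m(\xi)$. Define a finite, compactly supported measure and a function by
$$\nu:=\mathbb E\sum_m\lambda_m(\xi)^2\,\delta_{\lambda_m(\xi)},\qquad \Lambda(w):=\frac\gamma w+\int\frac{w}{1-\lambda w}\,\nu(d\lambda).\tag{2.1}$$

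The extreme eigenvalues also involve a second-order term. Let $\mathcal H$ be the space of square integrable functions $a(\xi,x)$ that are odd in $x$. Let $K$ act on $\mathcal H$ as $K_\xi$ for each $\xi$. For $a\in\mathcal H$, let $\alpha_a$ be the density of the signed measure $E\mapsto\mathbb E[a(\xi,x)1\{\xi(x+y)/\sqrt2\in E\}]$, and put $m_a:=f(0)^{-1}\int_0^\infty\alpha_a$. Define a self-adjoint Hilbert–Schmidt operator $T$ on $\mathcal H$ by
$$\begin{aligned}\text{(gMAD)}\quad\langle a,Ta\rangle&=-\frac{2}{qf(q)}\{f'(q)m_a^2+2m_a\alpha_a(q)\},\\ \text{(gQNE)}\quad\langle a,Ta\rangle&=-\frac4{qh(q)}\iint_{|z-z'|\le q}\alpha_a(z)\alpha_a(z')\,dz\,dz'.\end{aligned}\tag{2.2}$$
Let $[-b_-,b_+]$ be the smallest interval containing the spectra of $K$ and $K+T$.

Both $b_+$ and $b_-$ are positive. For the identity function $\iota(x)=x$,
$$\mathbb E\langle\iota,K_\xi\iota\rangle=\tfrac12\,\partial_\sigma\mathbb E\chi(\sigma Z)\big|_{\sigma=1}=1.\tag{2.3}$$
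On the other hand, $\langle a,K_\xi a\rangle$ is the integral of $|\widehat{a\phi}(\xi t/\sqrt2)|^2$ against a positive function times $\sin(qt)/t$, which changes sign. So every $K_\xi$ has a negative eigenvalue.

## 3 Theoretical Results

All results hold for both gMAD and gQNE, and for every $r\in(0,1)$.

### 3.1 Spectral Norm Rate

**Theorem 3.1.** Fix $\kappa\ge1$. Suppose that $\lambda_{\min}(\mathbf S)\ge1/\kappa$, $\max_j\mathbf S_{jj}\le\kappa$ and $2\le d\le n^\kappa$. Then, uniformly in $\mathbf S$ and $d$,
$$\|\mathbf M-\mathbf S\|_2=O_P\Big(\|\mathbf S\|_2\Big(\sqrt{\frac dn}+\frac dn\Big)\Big).$$

For bounded $\|\mathbf S\|_2$ and $d\le n$, this is the Gaussian minimax rate (see, e.g., Lounici, 2014). No sparsity, moment condition or projection step is needed.

### 3.2 Limiting Spectrum

From now on, $d/n\to\gamma\in(0,\infty)$.

**Theorem 3.2.** Let $\mathbf S=\mathbf I_d$. The empirical spectral distribution of $\mathbf M-\mathbf I_d$ converges weakly, in probability, to the centered, compactly supported law $\varrho_\gamma$ with free cumulants $\gamma^{p-1}\int\lambda^{p-2}d\nu$, $p\ge2$. Equivalently, $\mathcal G(x):=\int(x-t)^{-1}\varrho_\gamma(dt)$ satisfies $x=\Lambda(\gamma\mathcal G(x))$ for large $|x|$.

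The semicircle law and the affine images of the Marchenko–Pastur law correspond to point masses $\nu$. Here $\nu$ charges both half-lines, so $\varrho_\gamma$ is none of these.

**Theorem 3.3.** Let $\mathbf S=\mathbf I_d$. In probability,
$$\lambda_{\max}(\mathbf M)\to1+\inf_{0<w<1/b_+}\Lambda(w),\qquad\lambda_{\min}(\mathbf M)\to1+\sup_{-1/b_-<w<0}\Lambda(w).$$

To describe a spike, define
$$s(w):=\mathbb E\langle\iota,wK_\xi(1-wK_\xi)^{-1}\iota\rangle,\qquad 0\le w<1/b_+ .$$
This function is convex, and $s'(0)=1$ by (2.3). Hence it is strictly increasing.

**Theorem 3.4.** Let $\mathbf S=\mathbf I_d+\theta vv^T$, where $\theta\ge0$ is fixed, $\|v\|_2=1$ and $\max_j|v_j|\le Cd^{-1/2}$. In probability,
$$\lambda_{\max}(\mathbf M)\to1+\inf\{\Lambda(w):0<w<1/b_+,\ \theta s(w)<\gamma\}.$$

## 4 Applications

### 4.1 Positive Definiteness

**Corollary 4.1.** Let $\mathbf S=\mathbf I_d$ and
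$$\gamma^*:=\sup_{0<w<1/b_-}\Big\{w-w^2\int\frac{\nu(d\lambda)}{1+\lambda w}\Big\}>0 .$$
The probability that $\widehat{\mathbf R}$ is positive definite tends to one if $\gamma<\gamma^*$, and to zero if $\gamma>\gamma^*$.

For Gaussian data, $\nu(\mathbb R)=\operatorname{Var}\chi(N)/2=1/e_0$, where $e_0$ is the asymptotic efficiency of the scale estimator. The next result shows that a modest loss of efficiency costs a large part of the range $\gamma<1$ on which the sample covariance is positive definite.

**Corollary 4.2.** For Gaussian data,
$$\gamma^*\le\Big(1-\sqrt{1-\sqrt{e_0}}\Big)^2 .$$
Moreover, $0.107<\gamma^*<0.1388$ for the MAD, and $0.46<\gamma^*<0.482$ for $Q_n$.

### 4.2 Principal Component Analysis

The function $w^2\Lambda'(w)=-\gamma+\int w^2(1-\lambda w)^{-2}d\nu$ is strictly increasing on $(0,1/b_+)$. So there is $w_*\in(0,1/b_+]$ such that $\Lambda$ decreases before $w_*$ and increases after it.

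**Corollary 4.3.** In Theorem 3.4, put $\theta^*:=\gamma/\lim_{w\uparrow w_*}s(w)$.

(i) If $\theta\le\theta^*$, then $\lambda_{\max}(\mathbf M)$ has the same limit as for $\theta=0$.

(ii) If $\theta>\theta^*$, the limit is strictly larger. Moreover, for some $c>0$, the leading eigenvector $\widehat u$ of $\widehat{\mathbf R}$ satisfies $\mathbb P(|\widehat u^Tv|\ge c)\to1$.

For the product kernel $\psi(x,y)=xy$, these formulas reduce to $\gamma^*=1$ and to the threshold $\theta^*=\sqrt\gamma$ of Baik et al. (2005).

## 5 Discussion

The quantile-based matrices match the Gaussian sample covariance in rate, however heavy the tails. Their cost appears in the constants $\gamma^*$ and $\theta^*$. These depend only on the scale estimator, on $r$, and on the law of $\xi$, so they give high dimensional criteria for choosing $r$.

Our proofs use the joint law of $\boldsymbol X$. They do not cover the whole pair-elliptical family of Lu et al. (2016), or contaminated samples. The limiting spectrum for general $\mathbf S$ and the fluctuations at the edges remain open.

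## A Supporting Lemmas

We use two standard bounds for a degenerate kernel $k$ of i.i.d. variables $\omega_i$ (Giné et al., 2000). For each $p\ge2$, the $L^p$ norm of $\sum_{i\ne i'}k(\omega_i,\omega_{i'})$ is at most $C_pn\|k\|_{L^p}$. For symmetric $k$, it is also at most
$$C_p\big\{n\sup_\omega\|k(\omega,\cdot)\|_{L^2}+\|k\|_\infty\big\}.\tag{A.1}$$

### A.1 Random Matrices

**Lemma A.1.** Let $Y_1,\dots,Y_d$ be independent, and let $|H_{jk}|\le b$. The matrix $\mathbf H$ with zero diagonal and entries $H_{jk}(Y_j,Y_k)$ satisfies
$$\mathbb E\|\mathbf H\|_2^2\le C\Big\{\sum_{j\ne k}\|H_{jk}\|_{\rm op}^2+b^2d\log d\Big\}.$$

*Proof.* For independent Hilbert space vectors with $\|V_j\|\le\beta$, symmetrization and Rudelson's inequality (Oliveira, 2010, Theorem 1, applied on their span) give
$$\mathbb E\Big\|\sum_{j\le d}V_j\otimes V_j\Big\|\le2\Big\|\sum_j\mathbb EV_j\otimes V_j\Big\|+C\beta^2\log d.$$
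By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), we may replace $Y_k$ in the second argument by an independent copy $Y_k'$.

Apply the display to the rows, given $Y'$, with $\beta=b\sqrt d$. The matrix on its right side is the Gram matrix of the independent vectors $W_k=(H_{jk}(\cdot,Y_k'))_j\in\bigoplus_jL^2$. Apply the display again to these vectors. For a unit vector $a=(a_j)$,
$$\sum_k\mathbb E\langle a,W_k\rangle^2\le\sum_k\Big(\sum_j\|H_{jk}\|_{\rm op}\|a_j\|\Big)^2\le\sum_{j,k}\|H_{jk}\|_{\rm op}^2.\qquad\square$$

Our kernels will depend on side variables, such as the $\xi_i$, which are held fixed when $\|\cdot\|_{\rm op}$ is taken. Call a kernel *negligible* if, for some $c>0$, it equals $H+O_\prec(n^{-1-c})$ with
$$H\prec n^{-1/2-c},\qquad \mathbb EH^4\le n^C,\qquad\mathbb E\|H\|_{\rm op}^2=O(n^{-2-c}).$$
For $d\le n^\kappa$, a matrix with zero diagonal and uniformly negligible kernels has norm $o_P(\sqrt{d/n}+d/n)$. To see this, bound the $O_\prec$ term in Frobenius norm, truncate $H$ at $n^{-1/2-c/2}$, and apply Lemma A.1.

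**Lemma A.2.** Let the $Y_{ij}$ be independent, and identically distributed in $j$. Let $\psi_i$ be symmetric degenerate kernels with uniformly bounded moments of every order. Suppose their operators $K_i$ satisfy $n^{-1}\sum_i\operatorname{Tr}K_i^p\to\int\lambda^{p-2}d\nu$ for $p\ge2$. Then the matrix with zero diagonal and entries $n^{-1}\sum_i\psi_i(Y_{ij},Y_{ik})$ has limiting spectral distribution $\varrho_\gamma$.

*Proof.* Expand the expected normalized trace of the $p$-th power over closed walks $j_1,i_1,\dots,j_p,i_p$ with $j_t\ne j_{t+1}$. By degeneracy, a walk contributes only if each of its edges $(i,j)$ is used at least twice. It then has at most $p+1$ vertices. Walks with fewer vertices contribute $O(1/n)$.

The remaining walks traverse each edge of a tree twice. They correspond to the noncrossing partitions $\pi$ of $\{1,\dots,p\}$ without singletons, where a block collects equal row indices. A row $i$ with $b$ neighbors contributes a cycle of $b$ kernels, with expectation $\operatorname{Tr}K_i^b$. There are $p+1-|\pi|$ columns. The limit is therefore
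$$\sum_\pi\prod_{V\in\pi}\gamma^{|V|-1}\int\lambda^{|V|-2}d\nu,$$
which is the free moment–cumulant formula. These moments grow at most exponentially. Finally, changing one column of $Y$ is a perturbation of rank two, so the bounded differences inequality gives concentration. $\square$

**Lemma A.3.** Let $\mathbf B$ be deterministic and symmetric, with $\|\mathbf B\|_2\le C$, $\lambda_{\max}(\mathbf B)\to b>0$, and $n^{-1}\operatorname{Tr}\mathbf B^p\to\int\lambda^{p-2}d\nu$ for $p\ge2$. Let $\mathbf\Gamma$ be a standard Gaussian matrix with $d$ columns, and let $\mathbf A=(\mathbf\Gamma^T\mathbf B\mathbf\Gamma-\operatorname{Tr}\mathbf B\cdot\mathbf I)/n$. Then $\lambda_{\max}(\mathbf A)\to\inf_{0<w<1/b}\Lambda(w)$ in probability.

*Proof.* We may take $\mathbf B$ diagonal and invertible.

*Upper bound.* Write $v=v_++v_-$ along the positive and negative eigenspaces of $\mathbf B$. Then
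$$\lambda_{\max}(\mathbf\Gamma^T\mathbf B\mathbf\Gamma)=\max_{\|u\|_2=1,\,v_+}\ \min_{v_-}\ \{2v^T\mathbf\Gamma u-v^T\mathbf B^{-1}v\}.$$
Take independent standard Gaussians $g_0,g_1,g_2$ of the appropriate dimensions. The covariance of the process $v^T\mathbf\Gamma u+g_0\|v\|_2$ exceeds that of $v^Tg_1+\|v\|_2u^Tg_2$ by
$$(\|v\|_2\|v'\|_2-v^Tv')(1-u^Tu').$$
This is nonnegative, and vanishes when the outer indices $(u,v_+)$ agree. Under these conditions, the theorem of Gordon (1985) says that the max–min of the first process, plus any deterministic term, is stochastically smaller than that of the second. We apply it on balls of increasing radius, and remove $g_0$ at the cost of a factor 2 in probability.

For $0<w<1/b$, use $2\|v\|_2\|g_2\|_2\le w\|v\|_2^2+\|g_2\|_2^2/w$ and optimize over $v_\pm$. The second max–min is at most
$$\|g_2\|_2^2/w+g_1^T\mathbf B(\mathbf I-w\mathbf B)^{-1}g_1=\operatorname{Tr}\mathbf B+n\Lambda(w)+o_P(n).$$

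*Lower bound.* Deal the eigenvalues of $\mathbf B$ cyclically into $n$ groups, in decreasing order of modulus. Each group has a bounded sum of squares, and $\mathbf A_{jj}\prec n^{-1/2}$. By Lemma A.2, $\mathbf A$ has limiting spectral distribution $\varrho_\gamma$. Write $\mathbf A=\mathbf A_0+\lambda_{\max}(\mathbf B)gg^T/n$, where $g$ is standard Gaussian and independent of $\mathbf A_0$.

Suppose $\mathbb P(\lambda_{\max}(\mathbf A)\le x)$ stays bounded below along a subsequence. Then $\varrho_\gamma$ is supported in $(-\infty,x]$. On that event, for every $x'>x$,
$$\lambda_{\max}(\mathbf B)\,g^T(x'-\mathbf A_0)^{-1}g/n\le1 .$$
Passing to the limit gives $b\gamma\mathcal G(x')\le1$. The inequality is strict because $\mathcal G$ is strictly decreasing. Thus $x'=\Lambda(\gamma\mathcal G(x'))$ extends analytically to all $x'>x$, and so $x\ge\inf_{0<w<1/b}\Lambda(w)$. $\square$

### A.2 Sample Quantiles

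Fix $\tau_0>0$, and let $\tau\in[\tau_0,1/\sqrt2]$. Let $\omega_i=(\xi_i,c_i,x_i,y_i)$ be i.i.d. with independent components, where $c_i\sim N(0,1-2\tau^2)$ and $x_i,y_i\sim N(0,1)$. Then
$$z_i:=\xi_i(c_i+\tau x_i+\tau y_i)$$
is a sample from $f$. We regard its functions as kernels in $(x,y)\in\mathbb R^n\times\mathbb R^n$, with side variables $(\xi,c)$. All bounds are uniform in $\tau$. Note that $\max_i\xi_i^{-1}\prec1$ by (A1).

We first collect facts about gMAD. For $\vartheta=(m,t)$, put $I_\vartheta(z):=1\{|z-m|\le t\}$. Let $\vartheta_0=(0,q)$ and $\widehat\vartheta=(\widehat m,\widehat\sigma)$. The *cut points* $\widehat m$ and $\widehat m\pm\widehat\sigma$ divide the line into four *cells*.

Bernstein's inequality gives $\widehat\vartheta-\vartheta_0\prec n^{-1/2}$. It also gives, uniformly over subintervals $J$ of a compact set,
$$(P_n-P)1_J\prec\sqrt{|J|/n}+1/n.\tag{A.2}$$
The estimator solves $P_n1\{z\le m\}=1/2$ and $P_nI_\vartheta=r$ up to $O(1/n)$. The population Jacobian at $\vartheta_0$ is $\operatorname{diag}(f(0),2f(q))$. Hence
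$$\widehat m=\frac{P_n\operatorname{sign}}{2f(0)}+O_\prec(n^{-3/4}),\qquad\widehat\sigma-q=\frac q2P_n\chi+O_\prec(n^{-3/4}).\tag{A.3}$$

Suppose $\vartheta-\vartheta_0\prec n^{-1/2}$, and $\vartheta$ solves the same equations up to $O_\prec(a)$, where $a\ge1/n$. Subtracting the equations and using (A.2) shows that $\Delta=\|\vartheta-\widehat\vartheta\|_2$ obeys $\Delta\prec\sqrt{\Delta/n}+a$. Therefore
$$\vartheta-\widehat\vartheta\prec a.\tag{A.4}$$
In particular, let $\widehat\vartheta_B$ be computed after deleting a fixed set $B$ of at most $3n/4$ rows. The deleted rows are independent of $\widehat\vartheta_B$, so (A.4) gives
$$\widehat\vartheta_B-\widehat\vartheta\prec(\sqrt{|B|}+1)/n.\tag{A.5}$$

Set $\delta=10^{-3}$ and $k_0=\lceil n^{2\delta}\rceil$. The *local record* $\mathcal C$ consists of:

- $n$ times the consecutive gaps among the $z_i$ of ranks $\lceil n/2\rceil-k_0,\dots,\lceil n/2\rceil+k_0$;
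- $n$ times the consecutive gaps among the $|z_i-\widehat m|$ of ranks $\lceil rn\rceil-k_0,\dots,\lceil rn\rceil+k_0$, together with the signs of $z_i-\widehat m$ for the last $2k_0$ of them.

By (A.2), with overwhelming probability, every point within $n^{\delta-1}$ of a cut point is recorded, and every recorded point is within $n^{3\delta-1}$ of a cut point.

Let $\mathcal Q_n$ be the law under which the components of $\mathcal C$ are independent, the two families of gaps are exponential with rates $f(0)$ and $2f(q)$, and the signs are fair.

**Lemma A.4.** If $|\Upsilon|\le1$ and $\int\Upsilon\,d\mathcal Q_n=0$, then $\mathbb E\|\Upsilon(\mathcal C)\|_{\rm op}^4=O(n^{-0.19})$.

*Proof.* Let $x'$ be an independent copy of $x$, and let primes denote quantities computed from $(x',y)$. Put $\eta=n^{-0.6}$. Write $y_i=\sqrt{1-\eta^2}\,y_i^\circ+\eta N_i$ with independent standard normal terms. Then $z_i=\xi_i(w_i+\tau\eta N_i)$, where $w_i$ is measurable with respect to $\mathcal F:=\sigma(\xi,c,x,x',y^\circ)$. Bounding the operator norm by the Schatten 4-norm gives
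$$\mathbb E\|\Upsilon(\mathcal C)\|^4_{\rm op}\le\mathbb E\{\mathbb E_y\Upsilon(\mathcal C)\Upsilon(\mathcal C')\}^2\le\mathbb E\big|\mathbb E[\Upsilon(\mathcal C)\Upsilon(\mathcal C')\mid\mathcal F]\big|.\tag{A.6}$$

*Step 1: the conditional law of one record.* Given $\mathcal F$, the $z_i$ are independent Gaussians, with densities $p_i$. Define the total hazards
$$\rho^+(t)=\sum_i\frac{1\{z_i>t\}p_i(t)}{\int_t^\infty p_i},\qquad\rho^-(t)=\sum_i\frac{1\{z_i<t\}p_i(t)}{\int_{-\infty}^tp_i}.$$
Unconditionally, the summands are i.i.d. and nonnegative, with mean $f(t)$. They are at most $C(1+|N_i|)/(\xi_i\eta)\prec1/\eta$. Bernstein's inequality gives
$$\rho^\pm(t)/n=f(t)+O_\prec(n^{-0.2}).\tag{A.7}$$
This is uniform on compact sets. Indeed, the Gaussian hazard is Lipschitz, and only $O_\prec(1)$ indicators change between neighbors of a grid of mesh $n^{-10}$.

Reveal the point of rank $\lceil n/2\rceil-k_0$ and the set of rows below it, but not their values. Moving right, the next $2k_0$ points arrive as a counting process with intensity $\rho^+$. They determine $\widehat m$. The other rows are now conditionally independent, each truncated to its side.

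Next, expand the interval $[\widehat m-t,\widehat m+t]$. Points arrive at its two ends with intensities $\rho^\pm(\widehat m\pm t)$. The second part of $\mathcal C$ consists of the $2k_0$ arrivals after a stopping time.

With overwhelming probability, the two stretches have length at most $2n^{3\delta-1}$ and lie within $O_\prec(n^{-1/2})$ of $0$ and $\pm q$. Couple the arrivals, through a common Poisson random measure, with processes of constant rates $nf(0)$ and $nf(q)$. Stop the coupling if these bounds or (A.7) fail. The probability of a discrepancy before stopping is at most the expected integrated difference of the intensities. So the conditional law of $\mathcal C$ is within $O(n^{-0.19})$ of $\mathcal Q_n$ in expected total variation, and
$$\mathbb E\big|\mathbb E[\Upsilon(\mathcal C)\mid\mathcal F]\big|=O(n^{-0.19}).\tag{A.8}$$

*Step 2: the two records use different rows.* Let $z^\circ_i=\xi_iw_i$. A fixed $t$ separates $z_i$ from $z_i^\circ$ with probability at most $C\eta$. So the two empirical distribution functions differ by $O_\prec(\eta)$, uniformly on compact sets. By (A.4), so do the cut points.

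Call row $i$ *active* if $|w_i-t/\xi_i|\le n^\delta\eta$ for some cut point $t$ of $z^\circ$. This property is $\mathcal F$-measurable. With overwhelming probability, every inactive row has $z_i$ and $z_i^\circ$ in the same cell of $z^\circ$, at distance at least $n^{\delta/2}\eta$ from its ends. Setting $N_i=0$ for all inactive rows then leaves $\mathcal C$ unchanged.

By (A.5), we may compute the cut points without row $i$, at the cost of doubling the window. The pair $(w_i,w_i')$ has a bounded density and is independent of $\xi_i$ and of the other rows. Hence some row is active for both samples with probability $O(n^{1+2\delta}\eta^2)=O(n^{-0.19})$.

If no row is, the two records agree with overwhelming probability with functions of disjoint sets of the $N_i$. These functions are independent given $\mathcal F$. Combining this with (A.6) and (A.8) completes the proof. $\square$

**Lemma A.5** (Bahadur representation in operator norm)**.** For gMAD and gQNE,
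$$\frac{\widehat\sigma(z)^2}{q^2}=1+\beta_n+P_n\chi+\frac1{n^2}\sum_{i\ne i'}k_\tau(\omega_i,\omega_{i'})+\mathcal E.\tag{A.9}$$
Here $\beta_n=o(n^{-1/2})$ is deterministic and does not depend on $\tau$. The kernel $k_\tau$ is symmetric and degenerate, with uniformly bounded moments. The remainder $\mathcal E$ is negligible.

*Proof.* Products of centered means will be rewritten using
$$P_na\cdot P_nb=n^{-2}\sum_{i\ne i'}a(\omega_i)b(\omega_{i'})+P(ab)/n+O_\prec(n^{-3/2}).\tag{A.10}$$
Put $\Delta=\widehat\sigma-q$, so that $\widehat\sigma^2/q^2=1+2\Delta/q+\Delta^2/q^2$.

**gQNE.** Hoeffding's inequality for U-statistics gives $\Delta\prec n^{-1/2}$. Let $u_t(z)=\mathbb P(|z-Z'|\le t)$. The empirical distribution function of the pairwise distances equals $Pu_t+2(P_n-P)u_t+D_n(t)$, where $D_n$ is a degenerate U-statistic. By (A.1), a grid, and monotonicity, $D_n(\widehat\sigma)-D_n(q)\prec n^{-5/4}$. Taylor expansion yields
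$$h(q)\Delta+\tfrac12h'(q)\Delta^2+2(P_n-P)u_q+2\Delta(P_n-P)\partial_tu_q+D_n(q)\prec n^{-5/4}.$$
Solving for $\Delta$ gives (A.9) with $\mathcal E\prec n^{-5/4}$. The kernel $k_\tau$ is $-2/(qh(q))$ times the degenerate part of $1\{|z-z'|\le q\}$, plus products of bounded, centered, even functions of $z$ and $z'$.

**gMAD.** Let $V=(P_n-P)(I_{\widehat\vartheta}-I_{\vartheta_0})\prec n^{-3/4}$. Since $P_nI_{\widehat\vartheta}=\lceil rn\rceil/n$,
$$2f(q)\Delta+f'(q)(\Delta^2+\widehat m^2)+(P_n-P)I_{\vartheta_0}+V=\frac{\lceil rn\rceil}n-r+O_\prec(n^{-3/2}).\tag{A.11}$$
In view of (A.3), only $V$ needs further analysis.

For a function of one row, let $\Pi=\mathbb E_x+\mathbb E_y-\mathbb E_x\mathbb E_y$ and $D=1-\Pi$. Both act with $\vartheta$ held fixed. The $j$-th derivatives of $\Pi I_\vartheta$ in $\vartheta$ are bounded by $C_j\xi^{-j}$. Let $\ell=(\ell_1,\ell_2)$ be its centered gradient at $\vartheta_0$. Then
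$$V=(\widehat\vartheta-\vartheta_0)^TP_n\ell+P_nD(I_{\widehat\vartheta}-I_{\vartheta_0})+O_\prec(n^{-3/2}).\tag{A.12}$$

Take random sets $B_1\supset B_2\supset\cdots$, independent of the data, where $B_l$ contains each row independently with probability $2^{-l}$. Let $l_0$ be the largest $l$ with $2^{-l}\ge n^{\delta-1}$. Put $\vartheta^{i,0}=\vartheta_0$ and $\vartheta^{i,l}=\widehat\vartheta_{B_l\cup\{i\}}$, with the value $\vartheta_0$ if no row remains. The middle term of (A.12) is $U+U^{\rm loc}$, where
$$U=\frac1n\sum_{l=1}^{l_0}\sum_i\mathbb E_BD(I_{\vartheta^{i,l}}-I_{\vartheta^{i,l-1}})(\omega_i),\qquad U^{\rm loc}=\frac1n\sum_i\mathbb E_BD(I_{\widehat\vartheta}-I_{\vartheta^{i,l_0}})(\omega_i).$$

*The term $U$.* Multiply its $(i,l)$ summand by the indicator that
$$\|\vartheta^{i,l}-\vartheta^{i,l-1}\|_2/\xi_i\le\epsilon_l:=n^{\delta/4}(2^ln)^{-1/2}.$$
By (A.5), this changes $U$ by $O_\prec(n^{-2})$. For fixed sets $B$, call the resulting summand $H_{il}$. It has three properties.

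1. It does not depend on the rows in $B_l\setminus\{i\}$.
2. It has mean zero in $x_i$ and in $y_i$ separately.
3. Given the other rows, its operator norm in $(x_i,y_i)$ is at most $C\epsilon_l$. This follows from the Schur test, since $z_i$ has density at most $C/\xi_i$ given either $x_i$ or $y_i$.

Let $a(x)$ and $b(y)$ have unit norm. Put $a_{il}=(1-\mathbb E_i)\mathbb E_{B_l\setminus\{i\}}a$, where a subscript lists the coordinates integrated out, and define $b_{il}$ likewise. The three properties give
$$|\mathbb E_{x,y}H_{il}ab|\le C\epsilon_l\|a_{il}\|\,\|b_{il}\|.$$
In terms of the Hoeffding decomposition $a=\sum_Aa_A$, averaging over the random sets gives
$$\sum_i\mathbb E_B\|a_{il}\|^2=\sum_A|A|(1-2^{-l})^{|A|-1}\|a_A\|^2\le2^l.$$
The same bound holds for $b$. The modified $U$ therefore has operator norm at most
$$Cn^{-1}\sum_{l\le l_0}2^l\epsilon_l\le Cn^{-1-\delta/4}.$$

*The term $U^{\rm loc}$.* We show that it is essentially a function of $\mathcal C$. By (A.5), the displacements $n(\vartheta^{i,l_0}-\widehat\vartheta)$ are $O_\prec(n^{\delta/2})$. So the new cut points stay within the recorded ranges.

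The set $B_{l_0}$ contains a recorded point with probability $O(n^{3\delta-1})$. When it does not, counting ranks expresses the displacement as a fixed function, which we truncate at $n^\delta$, of three inputs:

- the record $\mathcal C$;
- the numbers of points of $B_{l_0}$ in the four cells;
- the place of $z_i$ in the record, or its cell if it is unrecorded.

The cells contain deterministic numbers of points, up to $O_\prec(\sqrt n)$. So the conditional law of the four counts is within $O_\prec(n^{\delta-1/2})$, in total variation, of a deterministic law.

Now split $D=1-\Pi$. The indicator differences vanish for unrecorded rows. For recorded rows they are determined by the three inputs. In the $\Pi$ terms, we linearize in $\vartheta$ and evaluate the gradient at $\vartheta_0$, which changes $nU^{\rm loc}$ by $O_\prec(n^{\delta-1/2})$. The sum of this gradient over the unrecorded rows of any one cell is deterministic up to $O_\prec(\sqrt n)$. Consequently,
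$$nU^{\rm loc}=\Upsilon_n(\mathcal C)+O_\prec(n^{-1/4})$$
for a deterministic function with $|\Upsilon_n|\le Cn^{2\delta}$. By Lemma A.4, after a constant is subtracted, the operator norm of $\Upsilon_n(\mathcal C)/n$ has root mean square $O(n^{-1.04})$.

*Conclusion.* By (A.3), (A.10) and (A.12), $V$ is the sum of a degenerate quadratic term, a constant, and a negligible kernel. All terms have polynomially bounded moments, and the mean of a kernel is at most its operator norm. So the constant equals $\mathbb EV+O(n^{-1-c})$. Moreover, $\mathbb EV=o(n^{-1/2})$ does not depend on $\tau$. Substituting into (A.11) proves (A.9). With $\mathsf m(z)=\operatorname{sign}(z)/(2f(0))$, the kernel $k_\tau$ is the symmetrization of
$$-\frac{f'(q)\mathsf m(z)\mathsf m(z')+\mathsf m(z)\ell_1(\omega')+\frac q2\chi(z)\ell_2(\omega')}{qf(q)}+c_0\chi(z)\chi(z')\tag{A.13}$$
for a real constant $c_0$. $\square$

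## B Proof of Main Results

For $j\ne k$, put $s_\pm^2=\mathbf S_{jj}+\mathbf S_{kk}\pm2\mathbf S_{jk}$ and $z_i^\pm=\xi_i(G_{ij}\pm G_{ik})/s_\pm$. By location invariance and homogeneity,
$$\mathbf M_{jk}-\mathbf S_{jk}=\frac14\sum_\pm\pm\, s_\pm^2\Big\{\frac{\widehat\sigma(z^\pm)^2}{q^2}-1\Big\}.\tag{B.1}$$
The linear terms of (A.9) contribute $P_n\mathbf\Psi$, where
$$\mathbf\Psi_{jk}=\frac14\sum_\pm\pm\, s_\pm^2\chi\big(\xi(G_j\pm G_k)/s_\pm\big),\qquad\mathbf\Psi_{jj}=\mathbf S_{jj}\,\chi\big(\xi G_j/\sqrt{\mathbf S_{jj}}\big).$$

### B.1 Proof of Theorem 3.1

Write $\boldsymbol G=\boldsymbol W+\tau_*\boldsymbol N$, where $\tau_*^2=1/(2\kappa)$ and $\boldsymbol N$ is standard Gaussian and independent of $\boldsymbol W$. Lemma A.5 applies to $z^\pm$ with $\tau=\tau_*/s_\pm$. Its arguments $x,y$ are, up to sign, the independent columns $j,k$ of the noise.

The constants contribute $\beta_n\mathbf S$. The quadratic terms have Frobenius norm $O_P(d/n)$. The off-diagonal remainders are negligible, and the diagonal ones are $O_\prec(n^{-1/2-c})$. It remains to bound $P_n\mathbf\Psi$. By Bernstein's inequality and nets of the sphere, it suffices to show that, for unit vectors $u,v$ and $p\ge2$,
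$$\|u^T\mathbf\Psi v\|_{L^p}\le Cp\|\mathbf S\|_2.\tag{B.2}$$

Condition on $\xi$. The conditional mean of $\mathbf\Psi$ is a bounded multiple of $\mathbf S$, and its diagonal is bounded. Take the Hoeffding decomposition of each off-diagonal entry in $(N_j,N_k)$. The degenerate parts are bounded. By decoupling, symmetrization and hypercontractivity of Rademacher chaos, they contribute at most $Cp$ to (B.2).

Up to a constant factor, each of the other three parts has the form
$$H=\sum_{j\ne k}u_jv_k\{\pi_{s_+}(U_j+V_k)-\pi_{s_-}(U_j-V_k)\},\qquad\pi_s(t)=s^2\,\mathbb E_N\chi\big(\xi(t+\tau'N)/s\big).$$
Here $(U,V)$ is $(\boldsymbol G,\boldsymbol W)$, $(\boldsymbol W,\boldsymbol G)$ or $(\boldsymbol W,\boldsymbol W)$, and $\tau'\in\{\tau_*,\sqrt2\tau_*\}$. The function $\pi_s$ is even. Differentiating the Gaussian density gives, uniformly in $\xi$,
$$|\pi_s''|\le C,\qquad|\partial_s\pi_s'(t)|\le C(1+|t|).$$

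We have $\partial H/\partial U_j=u_jH_j$, where
$$H_j=\sum_{k\ne j}v_k\{\pi'_{s_+}(U_j+V_k)-\pi'_{s_-}(U_j-V_k)\}.$$
Given $U_j$, this is a $C$-Lipschitz function of $V$. It therefore fluctuates with subgaussian norm at most $C\|\mathbf S\|_2^{1/2}$.

Both $s_+-s_-$ and the regression coefficient of $V_k$ on $U_j$ are $O(|\mathbf S_{jk}|)$. Hence
$$|\mathbb E[H_j\mid U_j]|\le C(1+|U_j|)\sum_k|v_k\mathbf S_{jk}|\le C(1+|U_j|)\|\mathbf S\|_2^{1/2},$$
where we used $\sum_k\mathbf S_{jk}^2\le\kappa\|\mathbf S\|_2$. The derivatives in $V$ are treated in the same way. Since $u$ and $v$ are unit vectors, $\|\nabla H\|_2$ has $L^p$ norm at most $C\sqrt{p\|\mathbf S\|_2}$.

For a Gaussian vector with covariance $\mathbf\Sigma$, we have $\|H-\mathbb EH\|_{L^p}\le C\sqrt{p\|\mathbf\Sigma\|_2}\,\|\nabla H\|_{L^p}$ (Pisier, 1986). Here $\|\mathbf\Sigma\|_2\le2\|\mathbf S\|_2$. This proves (B.2). $\square$

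### B.2 Proofs of Theorems 3.2, 3.3 and 3.4

Write $G_{ij}=Y_{ij}+\sqrt\theta F_iv_j$, with all $Y_{ij}$ and $F_i$ independent standard normal. For matrices, $o_P(1)$ refers to the spectral norm.

**Step 1: the case $\theta=0$.** Apply (A.9) with $\tau=1/\sqrt2$. The constants cancel in (B.1), and the remainders are negligible.

The kernel $k_\tau$ is unchanged when all $x$ and $y$ variables change sign. So the quadratic term in (B.1) is odd in $x$ and in $y$ separately. Given $\xi$, decompose it into Hoeffding components, indexed by a set $A$ of $x$-coordinates and a set $A'$ of $y$-coordinates. Both sets are nonempty by oddness, and $|A\cup A'|\le2$. There are three cases.

- $A=A'=\{i\}$. These components form a block diagonal operator. Each block is $n^{-2}$ times a sum over $i'$ of terms that are independent and centered in $\xi_{i'}$, by degeneracy. Its norm is $O_\prec(n^{-3/2})$.
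- $|A|=2$ or $|A'|=2$. Each block has norm $O_\prec(n^{-2})$. A two-element set is paired with at most three sets, and a singleton with at most $n$. Treating $|A|=2$ and $|A|=1$ separately, the Schur test gives norm $O_\prec(n^{-3/2})$.
- $A=\{i\}$ and $A'=\{i'\}$ with $i\ne i'$. The component is $n^{-2}\mathsf t(\xi_i,x_i;\xi_{i'},y_{i'})$, where $\mathsf t$ is twice the part of $\mathbb E[k_\tau\mid\xi,x,\xi',y']$ that is odd in both $x$ and $y'$.

The first two cases are negligible. In the third, $\mathsf t$ is the kernel of $T$. For gQNE this is immediate, since even functions of $z$ contribute nothing. For gMAD it follows from (A.13), because $\mathbb E[a\,\mathsf m]=m_a$, $\mathbb E[a\ell_1]=2\alpha_a(q)$ and $\mathbb E[a\chi]=0$ for $a\in\mathcal H$.

Thus $\mathbf M=\mathbf I+\mathbf A+o_P(1)$, where $\mathbf A$ has zero diagonal and
$$\mathbf A_{jk}=\frac1n\sum_i\psi_{\xi_i}(Y_{ij},Y_{ik})+\frac1{n^2}\sum_{i\ne i'}\mathsf t(\xi_i,Y_{ij};\xi_{i'},Y_{i'k}).\tag{B.3}$$
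The second term has Frobenius norm $O_P(1)$. Lemma A.2, applied given $\xi$, proves Theorem 3.2.

**Step 2: the spike.** Put $t_\pm=\sqrt\theta(v_j\pm v_k)=O(n^{-1/2})$, so that $s_\pm^2=2+t_\pm^2$. Apply (A.9) with $\tau=1/s_\pm$ and $c_i=t_\pm F_i/s_\pm$. The kernels $k_\tau$ converge in $L^2$ to their null versions, uniformly in $j,k$. So the quadratic terms change by $o_P(1)$ in Frobenius norm.

Given $(\xi,F)$, take the Hoeffding decomposition of $\mathbf\Psi_{jk}$ in $(x,y)=(Y_j,Y_k)$. Note that $\chi$ is an affine function of an average of indicators of intervals. The degenerate part therefore differs from $\psi_\xi$ by a bounded kernel of $L^2$ norm $O_\prec(n^{-1/4})$. The average of these differences over $i$ is $O_\prec(n^{-3/4})$ and has operator norm $O_\prec(n^{-5/4})$. It is negligible.

Next, $\mathbb E_y\mathbf\Psi_{jk}=\{\pi(t_+)-\pi(t_-)\}/4$, where
$$\pi(t)=(2+t^2)\,\mathbb E_y\chi\big(\xi(x+y+tF)/\sqrt{2+t^2}\big).$$
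The derivatives of $\pi$ near zero are bounded by polynomials in $|x|$ and $|F|$. We have $\pi'(0)=2F\cdot(K_\xi\iota)(x)$. Also $\mathbb E\pi''(0)=0$, because $\mathbb E\pi(t)=0$ for all $t$. Averaging over $i$ therefore gives $\zeta_jv_k+O_\prec(n^{-3/2})$, where
$$\zeta_j=\frac{\sqrt\theta}n\sum_iF_i\,(K_{\xi_i}\iota)(Y_{ij}).$$
The same calculation applies to $\mathbb E_x\mathbf\Psi_{jk}$. In $\mathbb E_x\mathbb E_y\mathbf\Psi_{jk}$, the first-order term vanishes. Hence
$$\mathbf M=\mathbf I+\mathbf A+\zeta v^T+v\zeta^T+\theta vv^T+o_P(1).\tag{B.4}$$

**Step 3: finitely many features.** Partition the line into $L=2\lceil n^{0.01}\rceil$ intervals of equal Gaussian measure. Let $\mathsf P$ denote averaging over these intervals.

A line $x\pm y=\text{const}$ meets $O(L)$ of the $L^2$ boxes. Hence $\|\psi_\xi-(\mathsf P\otimes\mathsf P)\psi_\xi\|_{L^2}\le CL^{-1/2}$ for every $\xi$, and averaging $\psi_\xi$ in (B.3) produces a negligible error. Averaging $\mathsf t$ produces an error of Frobenius norm $o_P(1)$.

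Choose an orthonormal basis of the odd step functions. Let column $j$ of $\mathbf Y$ list the values of this basis at $Y_{1j},\dots,Y_{nj}$. The blocks of $\mathbf Y$ are independent, centered and isotropic, with norm at most $\sqrt L$. Let $\mathbf B$ be the compression to step functions of the operator
$$(a_i)_{i\le n}\mapsto\Big(K_{\xi_i}a_i+\frac1n\sum_{i'\ne i}\mathbb E_y\,\mathsf t(\xi_i,\cdot\,;\xi_{i'},y)\,a_{i'}(y)\Big)_{i\le n}.$$
The averaged version of $\mathbf A$ is the off-diagonal part of $\mathbf Y^T\mathbf B\mathbf Y/n$. The diagonal entries of the latter are $\operatorname{Tr}\mathbf B/n+O_\prec(n^{-1/2})$. The $\mathsf t$-part of $\mathbf B$ has bounded Frobenius norm, so $n^{-1}\operatorname{Tr}\mathbf B^p\to\int\lambda^{p-2}d\nu$ for $p\ge2$.

We claim that, in probability,
$$\lambda_{\max}(\mathbf B)\to b_+,\qquad\lambda_{\min}(\mathbf B)\to-b_-.\tag{B.5}$$
The compression changes the operator by $o_P(1)$. The map $\xi\mapsto K_\xi$ is continuous in Hilbert–Schmidt norm and vanishes at $0$ and $\infty$. With arbitrarily small error in norm, we may therefore assume that $K_\xi$ and $\mathsf t$ depend on the $\xi$'s through a finite partition. On vectors $(a_i)$ that are constant within each class, the operator converges to $K+T$. On the orthogonal complement it acts as $K$, up to $O_P(1/n)$. This proves (B.5).

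Let $e=(F_i\mathsf P\iota)_i$. The $F_i$ are centered and independent of $\xi$, so the $\mathsf t$-part of $\mathbf B$ maps $e$ to a vector of norm $O_P(1)$. Second moment calculations and the resolvent identity give $\|\zeta-\sqrt\theta\,\mathbf Y^T\mathbf Be/n\|_2\to0$ and, for $0<w<1/b_+$,
$$\frac{\|e\|_2^2}n\to1,\qquad\frac{e^T\mathbf Be}n\to1,\qquad\frac{e^T(\mathbf I-w\mathbf B)^{-1}e}n\to1+s(w).\tag{B.6}$$
The middle limit uses (2.3). With $\widetilde{\mathbf Y}=\mathbf Y+\sqrt\theta\,ev^T$, equation (B.4) becomes
$$\mathbf M=\mathbf I+\big(\widetilde{\mathbf Y}^T\mathbf B\widetilde{\mathbf Y}-\operatorname{Tr}\mathbf B\cdot\mathbf I\big)/n+o_P(1).$$

**Step 4: universality.** We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $\mathbf H$ be an $m\times m$ self-adjoint matrix, equal to its mean plus a sum of independent centered self-adjoint matrices of norm at most $R$. Put
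$$\sigma^2=\|\mathbb E(\mathbf H-\mathbb E\mathbf H)^2\|_2,\qquad\sigma_*^2=\sup_{\|a\|_2=\|b\|_2=1}\mathbb E|\langle a,(\mathbf H-\mathbb E\mathbf H)b\rangle|^2 .$$
With probability at least $1-me^{-t}$, the spectra of $\mathbf H$ and of the Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.

Condition on $(\xi,F)$, on an event of probability tending to one where $\|\mathbf B\|_2$ and $\|e\|_2^2/n$ are bounded. Let $\mathbf C=|\mathbf B|^{1/2}\widetilde{\mathbf Y}/\sqrt n$ and $\mathbf J=\operatorname{sign}(\mathbf B)$, with $\operatorname{sign}(0)=1$. Consider
$$\mathbf H_x=\begin{pmatrix}-x\mathbf I&\mathbf C^T\\ \mathbf C&-\mathbf J\end{pmatrix}.$$
Here $\sigma^2\le CL$, $\sigma_*\le Cn^{-1/2}$ and $R\le C\sqrt{L/n}$. Taking $t=\log^2n$, the Hausdorff distance is $O(n^{-0.15})$, simultaneously for all $x\in n^{-1}\mathbb Z\cap[-n,n]$.

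The block inversion formula gives
$$\|(\mathbf C^T\mathbf J\mathbf C-x)^{-1}\|_2\le\|\mathbf H_x^{-1}\|_2\le1+(1+\|\mathbf C\|_2)^2\|(\mathbf C^T\mathbf J\mathbf C-x)^{-1}\|_2 .$$
In both models $\|\mathbf C\|_2^2\prec L$, by the matrix Bernstein inequality and its Gaussian version. So a grid point within $1/n$ of an eigenvalue of $\mathbf C^T\mathbf J\mathbf C$ in one model is within $O_\prec(Ln^{-0.15})=o(1)$ of an eigenvalue in the other. We may therefore replace $\mathbf Y$ by a standard Gaussian matrix $\mathbf\Gamma$.

**Step 5: the Gaussian model.** For $\theta=0$, apply Lemma A.3 to $\mathbf B$, and to $-\mathbf B$ with $\nu$ reflected. Together with (B.5), this proves Theorem 3.3.

For $\theta>0$, rotation invariance lets us take $v$ uniform on the sphere. At a cost of $o_P(1)$, we may then take $v\sim N_d(\mathbf 0,\mathbf I/d)$. The columns of $\mathbf\Gamma+\sqrt\theta\,ev^T$ become i.i.d. with covariance $\mathbf\Sigma=\mathbf I+\theta ee^T/d$. So Lemma A.3 applies to $\mathbf B'=\mathbf\Sigma^{1/2}\mathbf B\mathbf\Sigma^{1/2}$, a bounded perturbation of $\mathbf B$ of rank at most two, once we find the limit of $\lambda_{\max}(\mathbf B')$.

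For $w>0$, the matrix $\mathbf I-w\mathbf B'$ is positive definite exactly when $\mathbf\Sigma^{-1}-w\mathbf B$ is. This fails for $w>1/b_+$. For $w<1/b_+$, put $\beta=\theta\|e\|_2^2/d\to\theta/\gamma$. The condition then reads
$$\frac\beta{1+\beta}\cdot\frac{e^T(\mathbf I-w\mathbf B)^{-1}e}{\|e\|_2^2}<1 .$$
By (B.6), with probability tending to one it holds if $\theta s(w)<\gamma$ and fails if $\theta s(w)>\gamma$. Thus
$$1/\lambda_{\max}(\mathbf B')\to\sup\{w<1/b_+:\theta s(w)<\gamma\},$$
and Theorem 3.4 follows. $\square$

## C Proofs of Corollaries in Section 4

### C.1 Proof of Corollary 4.1

Let $\Theta(w)$ be the expression maximized in $\gamma^*$. By Theorem 3.3, $\lambda_{\min}(\mathbf M)$ converges to $\sup_{0<w<1/b_-}\{\Theta(w)-\gamma\}/w$. This limit is positive if $\gamma<\gamma^*$. It is at most $-b_-(\gamma-\gamma^*)<0$ if $\gamma>\gamma^*$. $\square$

### C.2 Proof of Corollary 4.2

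Every eigenvalue of $K$ is at most $e_0^{-1/2}$. Put $u=1+w/\sqrt{e_0}$. Then
$$\Theta(w)\le w-\frac{w^2}{e_0u}=2-\sqrt{e_0}-(1-\sqrt{e_0})u-\frac1u\le\Big(1-\sqrt{1-\sqrt{e_0}}\Big)^2 .$$

For the lower bounds, use the test function $a(x)=x\exp\{-(t-1)x^2/2\}$. Rotating $(x,y)$ by $45^\circ$ gives
$$\frac{\langle a,Ka\rangle}{\|a\|^2}=\frac{(2t-1)^{3/2}}{2t^2}\,\big[\sigma\partial_\sigma\mathbb E\chi(\sigma N)\big]_{\sigma=t^{-1/2}}.\tag{C.1}$$

*MAD.* Here $q\approx0.67449$ and $\nu(\mathbb R)=1/(8q^2\phi(q)^2)\in[2.7209,2.7210]$. This gives the upper bound.

At $t=2$, (C.1) equals $(3/2)^{3/2}\exp(-q^2/2)>1.463$. So $\nu$ has mass at least $2.140$ in $[1.463,\infty)$. The remaining mass is at most $0.581$, and every eigenvalue is at least $-\sqrt{0.581}>-0.763$.

Completing the square in (2.2) and using Mehler's formula on odd functions,
$$\langle a,Ta\rangle\ge-\frac{2\alpha_a(q)^2}{q^2\phi(q)^2}\ge-\frac{2\{\exp(q^2/3)-\exp(-q^2)\}}{\sqrt3\,q^2}\|a\|^2\ge-1.35\|a\|^2 .$$
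Hence $b_-<2.2$, and $w=1/4$ is admissible. We obtain
$$\gamma^*\ge\frac14-\frac1{16}\Big(\frac{2.140}{1+1.463/4}+\frac{0.581}{1-0.763/4}\Big)>0.107 .$$

*$Q_n$.* Let $p=q/\sqrt2\approx0.31864$. The Hermite expansion of $\chi$ gives
$$\nu(\mathbb R)=8\sum_{m=2,4,\dots}\frac{He_{m-1}(p)^2}{2^m\,m!\,p^2}\in[1.2177,1.2179].$$
Here the terms with $m\le18$ sum to $1.21780$ to five decimals, and Parseval's identity bounds the rest by $26\cdot2^{-20}$. This gives the upper bound.

With $p'=p\sqrt{2t/(1+t)}$, (C.1) equals
$$\frac{2(2t-1)^{3/2}}{t^2(1+t)}\cdot\frac{p'\phi(p')}{p\,\phi(p)},$$
which exceeds $1.101$ at $t=1.35$. So $\nu$ has mass at least $1.2122$ in $[1.101,\infty)$. The remaining mass is at most $0.0057$, and every eigenvalue is at least $-0.076$.

Exchanging $y$ and $-y'$ in $\mathbb E[1\{|x+y-x'-y'|\le\sqrt2q\}a(x)a(y)]$ shows that $T=-K$. Hence $b_-\le0.076$, and $w=1.8$ is admissible. We obtain
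$$\gamma^*\ge1.8-1.8^2\Big(\frac{1.2122}{1+1.101\cdot1.8}+\frac{0.0057}{1-0.076\cdot1.8}\Big)>0.46.\qquad\square$$

### C.3 Proof of Corollary 4.3

The constraint $\theta s(w)<\gamma$ admits all of $(0,w_*)$ exactly when $\theta\le\theta^*$. This proves both statements about the eigenvalue. By (B.4),
$$\lambda_{\max}(\mathbf M)\le\lambda_{\max}(\mathbf I+\mathbf A)+(2\|\zeta\|_2+\theta)|\widehat u^Tv|+o_P(1).$$
The first term on the right converges to the limit for $\theta=0$. The law of large numbers gives $\|\zeta\|_2^2\to\theta\gamma\,\mathbb E\|K_\xi\iota\|^2$. So for $\theta>\theta^*$ the overlap is bounded away from zero. $\square$

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *The Annals of Mathematical Statistics* **37** 577–580.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability* **33** 1643–1697.

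Bandeira, A. S., Lodhia, A. and Rigollet, P. (2017). Marčenko–Pastur law for Kendall's tau. *Electronic Communications in Probability* **22**.

Bao, Z. (2019). Tracy–Widom limit for Kendall's tau. *The Annals of Statistics* **47** 3504–3532.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics* **46** 3422–3450.

Benaych-Georges, F. and Espana, T. (2025). Random matrices and U-statistics. *arXiv:2509.25551*.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis* **34**. arXiv:2201.05142.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

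Dong, Z., Han, F. and Yao, J. (2026). Limiting spectral distributions of large consistent rank correlation matrices. *arXiv:2604.26396*.

Fan, Z. and Johnstone, I. M. (2022). Tracy–Widom at each edge of real covariance and MANOVA estimators. *The Annals of Applied Probability* **32**.

Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser.

Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics* **28** 81–124.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* **50** 265–289.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* **23** 23–57.

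Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *The Annals of Mathematical Statistics* **38** 1323–1342.

Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electronic Journal of Statistics* **12** 1429–1467.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli* **20** 1029–1058.

Lu, J., Han, F. and Liu, H. (2016). Robust scatter matrix estimation for high dimensional distributions with heavy tails. Manuscript.

Ma, Y. and Genton, M. G. (2001). Highly robust estimation of dispersion matrices. *Journal of Multivariate Analysis* **78** 11–36.

Maronna, R. A. and Zamar, R. H. (2002). Robust estimates of location and dispersion for high-dimensional datasets. *Technometrics* **44** 307–317.

Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. *arXiv:1403.6195*.

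Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability* **15** 203–212.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute deviation. *Journal of the American Statistical Association* **88** 1273–1283.

Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* **171** 619–672.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* **54** 295–309.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22** 1184–1226.
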